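# The Label Requirements of Concave Recall Metrics for Post-Processing Black-Box Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box classifier can be adapted to a new task by multiplying its class probabilities by weights fitted on a few labeled examples. We characterize how many examples each class must supply in order to compete with the best weights, in the worst case over models and target distributions. The result covers every metric that is a nondecreasing, concave, Lipschitz function of the $m$ per-class recalls.

To each set $T$ of classes we attach a local entropy $d(T)$, determined by the metric and the accuracy. Class sample sizes $n_k\ge1$, fixed in advance, suffice if and only if $\sum_{k\in T}n_k\ge d(T)$ for all $T$. This equivalence holds up to factors polynomial in $\log m$ and the inverse accuracy, and up to a polynomial change in the accuracy. Sufficiency is achieved by a mixture of re-weighings, which may take exponential time to find. Necessity holds for every post-processor that never predicts a class of reported probability zero.

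For symmetric metrics and equal sample sizes, the condition reduces to a ratio of two ranks, and one weight vector suffices. For example, at small constant accuracy, the mean of the $j$ lowest recalls needs $O(\log m)$ examples per class for every $j$, while the average of the metrics for $j=1$ and $j=m$ needs $\Omega(m/\log^2m)$.

## 1 Introduction

Suppose that a practitioner rents an $m$-class classifier through an API. The model returns class probabilities, was trained on unknown data, and may be badly calibrated for the task at hand. The practitioner has a metric in mind and can label a few examples of each class.

Devic et al. (2025) propose to spend these labels on one weight per class, and to predict the class with the largest weighted probability. Their statistical analysis treats linear metrics and a model that outputs the true conditional probabilities. They leave two matters open: the sensitivity of their method to the sample size of one reference class, and the effect of uncalibrated predictions.

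Uniform convergence gives a guarantee for any model. The region assigned to one class has $m-1$ free parameters, so about $m/\epsilon^2$ examples of *every* class suffice. This is quadratic in total, and it treats all metrics alike. We therefore ask:

> *For a given metric, how many labeled examples of each class are needed to compete with the best re-weighing of an arbitrary black-box model?*

**Contributions.** We answer this question for all nondecreasing, concave, Lipschitz functions of the recalls. These include weighted accuracy and worst-case accuracy over any set of class priors.

Section 3.1 introduces the method FloorPlugin. Section 3.2 states the main result, Theorem 4. Informally, whenever the metric is sensitive to a set of classes at some operating point, that set must hold enough examples to describe the trade-offs available near that point. This includes trade-offs among *other* classes.

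The condition is sufficient for FloorPlugin. It is necessary for every post-processor that avoids classes of probability zero. The two bounds match up to logarithms and polynomial dependence on the accuracy, for each metric and each vector of positive sample sizes.

Section 3.3 makes the condition explicit for symmetric metrics. Section 4 shows that similar-looking metrics can lie at opposite extremes. For instance, at inverse-polylogarithmic accuracy, robustness to a $\chi^2$ ball around the uniform prior needs polylogarithmically many examples per class. Robustness to the KL ball of radius one needs nearly $m$.

### 1.1 Related Work

Plug-in methods for confusion-matrix metrics are studied by Narasimhan et al. (2015), Hiranandani et al. (2021) and Tian and Feng (2021). Xu et al. (2020) consider robustness over class weightings. Closest to our setting, Wei et al. (2023) re-weigh a pre-trained model to optimize worst-case performance over a divergence ball of priors. Their bound concerns a proper loss, and it contains both the complexity of the whole family of re-weighings and the error of the model's probabilities. Our bounds contain neither, and come with a converse for each metric.

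Multi-distribution learning (Blum et al., 2017; Zhang et al., 2024) fixes the worst-group metric, lets the hypothesis class vary, and permits adaptive sampling. We fix the hypothesis class and the sample sizes, and let the metric vary.

Several of our tools are borrowed.

- Least solutions of monotone constraints are familiar from ascending auctions (Demange et al., 1986).
- Lemma 2 is a sample compression argument (Littlestone and Warmuth, 1986). It is close in spirit to the per-constraint support dimension that Schildbach et al. (2013) use for convex programs.
- Frank–Wolfe mixtures of classifiers appear in Narasimhan et al. (2015).
- The converse turns a learner into a short description by boosting, following Freund (1995) and Moran and Yehudayoff (2016).
- Local entropy goes back to Le Cam (1973).

## 2 Preliminaries

Let $m\ge2$, and let $b:\mathcal X\to\Delta([m])$ be a black-box predictor. Let $D_k$ be the target distribution of $x$ given label $k$. We assume nothing about $b$ or the $D_k$.

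A *budget* is a vector $\mathbf n$ of positive integers, and $n(T)=\sum_{k\in T}n_k$. The sample contains, for each $k$, the predictions $b(x)$ on $n_k$ independent draws from $D_k$.

Vector inequalities are coordinatewise. We write $x_T$ for the vector that equals $x$ on $T$ and zero elsewhere, and $x\wedge\lambda$ for $x$ capped at $\lambda$. The letters $c,C$ denote positive universal constants.

**Metrics.** The recall vector of a possibly randomized classifier $h$ is $\operatorname{rec}(h)_k=\Pr_{x\sim D_k}[h(x)=k]$. A metric $f:[0,1]^m\to\mathbb R$ of the recalls is *regular* if it is nondecreasing, concave and 1-Lipschitz for $\|\cdot\|_\infty$. For such $f$ and $\eta\ge0$,

$$x\ge y-\eta\mathbf 1\quad\Longrightarrow\quad f(x)\ge f(y)-\eta. \tag{1}$$

**Post-processors.** A *re-weighing* consists of $w\in(0,\infty)^m$ and an order of the classes for breaking ties. It predicts $\arg\max_k w_kb(x)_k$. Let $\mathrm{OPT}$ be the supremum of $f(\operatorname{rec}(h))$ over re-weighings $h$.

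A *post-processor* knows $f$ and may use randomness. It maps the sample to an arbitrary randomized rule $h$ that labels $x$ using $b(x)$. The only restriction is that $h$ never predicts a class $k$ with $b(x)_k=0$. Re-weighings and their mixtures satisfy this.

A post-processor is *$(\epsilon,\delta)$-accurate* on budget $\mathbf n$ if, for all $b$ and $D_1,\dots,D_m$, it achieves $f(\operatorname{rec}(h))\ge\mathrm{OPT}-\epsilon$ with probability at least $1-\delta$.

## 3 Re-weighing with Recall Floors

We describe the method (Section 3.1), characterize the sufficient budgets (Section 3.2), and specialize to symmetric metrics (Section 3.3). All proofs are in Appendix A. Throughout, $f$ is regular, $0<\epsilon\le1/20$, $0<\delta\le1/2$ and $\gamma=\epsilon^3$.

### 3.1 The FloorPlugin Method

The method searches a short list of target recall vectors, and lets each target determine the weights.

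**Definition 1.** An *$\eta$-floor set* for a metric $g$ is a set $\mathcal A\subseteq[0,1]^m$ such that every $r\in[0,1]^m$ has a *floor* $a\in\mathcal A$ with $a\le r$ and $g(a)\ge g(r)-\eta$.

A floor may be far from $r$. For $g(r)=\min_kr_k$, a list of $O(1/\eta)$ constant vectors is enough.

Call a target $a$ *feasible* on a sample if some re-weighing has empirical recall at least $a_k-\epsilon$ on every class $k$. Among these re-weighings, scaled so that $w\ge\mathbf 1$, there is a coordinatewise smallest one. We denote it by $\mathrm{Least}(a)$. Appendix A.1 constructs it and explains how ties are treated.

We say that class $k$ *fails* if $a$ is feasible and the true recall of $\mathrm{Least}(a)$ on class $k$ is below $a_k-2\epsilon$.

**Lemma 2.** *Fix $a\in[0,1]^m$, and suppose that $n_k\ge100\epsilon^{-2}\ln(1/\epsilon)$ for all $k$. For every nonempty $T\subseteq[m]$, the probability that all classes of $T$ fail is at most $\exp(-\epsilon^2n(T)/4)$.*

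The number of weights does not appear in this bound. The statistical cost comes from choosing among targets. To keep that choice small, we work near one operating point at a time. For $z\in[0,1]^m$, define the regular metric

$$f_z(r)=\gamma^{-1}f\big((1-\gamma)z+\gamma r\big).$$

**Algorithm 1 (FloorPlugin).**

1. Let $R$ be the least integer with $(1-\gamma)^R\le\epsilon$. Split each class's examples into $2R$ equal batches, discarding any remainder. Set $z^0=\mathbf 1$.
2. For $\ell=0,\dots,R-1$, with $z=z^\ell$:
   - Take a smallest $5\epsilon$-floor set for $f_z$.
   - On a fresh batch, choose its feasible member $a$ with the largest $f_z(a)$, and set $h^\ell=\mathrm{Least}(a)$.
   - On another fresh batch, measure the empirical recall vector $\tilde r^\ell$ of $h^\ell$.
   - Set $z^{\ell+1}=(1-\gamma)z^\ell+\gamma\tilde r^\ell$.
3. **Inference:** predict with $h^\ell$, where $\ell$ is drawn with probability proportional to $(1-\gamma)^{R-1-\ell}$.

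**Discussion.** Every floor set contains the zero vector, so a feasible member always exists. The initial point $z^0$ represents a fictitious perfect classifier. Each round replaces a $\gamma$ fraction of the current mixture by a real re-weighing, until the fictitious part has weight at most $\epsilon$.

### 3.2 Analysis

**Definition 3.** Let $H_\epsilon(z)$ be the natural logarithm of the size of a smallest $5\epsilon$-floor set for $f_z$. A set $T\subseteq[m]$ *matters at* $z$ if

$$f(z-\epsilon z_T)\le f(z)-3\gamma .$$

The *demand* of $T$ is

$$d_\epsilon(T)=\max\{H_\epsilon(z): T\text{ matters at }z\},$$

and is zero if $T$ matters nowhere.

Rounding down to a grid shows that $H_\epsilon(z)\le m\ln(\lceil1/\epsilon\rceil+1)$. The demand makes no reference to a model or a distribution.

**Theorem 4.** *Let $f$ be any regular metric and $\mathbf n$ any budget.*

*(a) Algorithm 1 is $(15\epsilon,\delta)$-accurate if, for every $T\subseteq[m]$,*

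$$n(T)\ \ge\ \frac{C\ln(1/\epsilon)}{\epsilon^{5}}\Big(d_\epsilon(T)+|T|\ln\frac m{\epsilon\delta}\Big).$$

*(b) If some post-processor is $(\epsilon^4,1/2)$-accurate, then for every $T\subseteq[m]$,*

$$n(T)\ \ge\ \frac{c\,\epsilon}{\ln^2(m/\epsilon)}\;d_\epsilon(T).$$

For (a), Lemma 2 shows that the set of failing classes does not matter at the current point. Concavity then bounds the harm they cause.

For (b), we hide a recall vector in the distributions of the classes in $T$. An accurate post-processor must find an approximate floor of it from only $n(T)$ informative examples. Boosting turns approximate floors into exact floors with short descriptions.

Part (b) does not involve the sample sizes outside $T$, so examples of other classes cannot make up for a shortage in $T$. Since $|T|\le n(T)$, the two parts combine as follows.

**Corollary 5.** *If any post-processor is $(\epsilon^4,1/2)$-accurate for a regular metric on budget $\mathbf n$, then Algorithm 1 is $(15\epsilon,\delta)$-accurate on budget $K\mathbf n$, where $K=O\big(\epsilon^{-6}\ln^3\frac m{\epsilon\delta}\big)$.*

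### 3.3 Simplifying the Condition for Symmetric Metrics

Suppose that $f$ is invariant under permutations of the classes. For sorted $r_1\le\dots\le r_m$ and ranks $1\le t\le s\le m$, put

$$r^{[t,s]}=(0,\dots,0,\ r_t,\dots,r_s,\ r_s,\dots,r_s).$$

This is the worst sorted vector that agrees with $r$ on ranks $t$ through $s$.

**Definition 6.** The *width* of $f$ at accuracy $\alpha$ is

$$\kappa_\alpha(f)=\max_{r\text{ sorted}}\ \min\big\{s/t:\ f(r^{[t,s]})\ge f(r)-\alpha\big\}\ \in[1,m].$$

**Theorem 7.** *Let $f$ be regular and symmetric, let $0<\alpha\le1/20$, and suppose that every class has $n$ examples.*

*(a) If $n\ge C\kappa_\alpha(f)\,\alpha^{-3}\ln\frac m{\alpha\delta}$, there is a $(5\alpha,\delta)$-accurate post-processor that returns a single re-weighing.*

*(b) If some post-processor is $(c\alpha^6,1/2)$-accurate, then $n\ge c\,\kappa_\alpha(f)\,\alpha^3/\ln^2(m/\alpha)$.*

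A symmetric regular metric is therefore expensive when it depends on very different ranks at the same time.

## 4 Examples

Let $\operatorname{tail}_j(r)$ be the mean of the $j$ smallest entries of $r$. The *robust accuracy* over a set $P$ of priors is $\min_{p\in P}\langle p,r\rangle$. The balls below are centered at the uniform prior.

**Proposition 8.**

1. *For every $j$, $\kappa_\alpha(\operatorname{tail}_j)\le1/\alpha$.*
2. *Robust accuracy over a $\chi^2$ ball of any radius has $\kappa_\alpha\le20/\alpha^4$.*
3. *The metric $(\operatorname{tail}_1+\operatorname{tail}_m)/2$ has $\kappa_{1/20}>m/2$.*
4. *For $m\ge55$, robust accuracy over $\{p:\mathrm{KL}(p\|\mathrm{uniform})\le1\}$ has $\kappa_\alpha>e^{-4}m$ at $\alpha=1/(8\ln m)$.*

Theorem 7 gives the following requirements at $\delta=1/2$. The last metric is the one used in the experiments of Wei et al. (2023).

| Metric | Accuracy | Examples per class |
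|---|---|---|
| Any tail mean | $5\alpha$ | $O(\alpha^{-4}\ln(m/\alpha))$ |
| Any $\chi^2$ ball | $5\alpha$ | $O(\alpha^{-7}\ln(m/\alpha))$ |
| Average of worst and mean recall | $c$ | $\Omega(m/\ln^2m)$ |
| KL ball of radius one | $c/\ln^6m$ | $\Omega(m/\ln^5m)$ |

For an asymmetric example, let $\mathcal G$ be a graph on the classes, and score the worst adjacent pair:

$$f_{\mathcal G}(r)=\min_{\{i,j\}\in\mathcal G}\frac{r_i+r_j}2 .$$

**Proposition 9.** *Let $\mathcal G$ be bipartite with no isolated vertex, and let $\nu$ be the size of its largest induced matching. Every nonempty $T$ satisfies*

$$\nu\ln2\ \le\ d_\epsilon(T)\ \le\ C\nu\epsilon^{-4}\ln m.$$

At small constant accuracy, each class thus needs $\nu$ examples, up to logarithmic factors. Unless $\mathrm{NP}=\mathrm{ZPP}$, $\nu$ cannot be approximated in polynomial time within $m^{1-\eta}$ for any fixed $\eta>0$ (Chalermsook et al., 2013). So no easily computed formula should be expected to replace the demand in general.

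## 5 Limitations and Conclusions

Our results are statistical. Floor sets can be exponentially large, and we do not claim an efficient implementation. The powers of $\epsilon$ are not tight, and the separations in Section 4 are asymptotic in $m$.

Metrics that involve precision, such as the F-measure, are not covered. Neither is the unsmoothed G-mean, which is not Lipschitz. The lower bound uses predictions with zero entries, together with the restriction that such classes are never predicted. It does not address adaptive label collection or additional unlabeled data. We also leave open whether Theorem 4(a) can always be achieved by a single re-weighing.

Within these limits, the labels needed to adapt an arbitrary black box can be read off from the metric before any data are collected.

## A Proofs

### A.1 Least Re-weighings and Lemma 2

**Construction.** Order the group $\Gamma=\mathbb R\times\mathbb Z$ lexicographically. Its least positive element is $\iota=(0,1)$.

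Encode a re-weighing by $\theta\in\Gamma^m$, where $\theta_k$ consists of $\ln w_k$ and an integer priority. Ties go to the higher priority, and then to the smaller index. Thus $\theta$ assigns $x$ to $k$ exactly when $b(x)_k>0$ and

$$\theta_k-\theta_j\ge\Big(\ln\frac{b(x)_j}{b(x)_k},\ \mathbb 1[j<k]\Big)\quad\text{for all }j\ne k\text{ with }b(x)_j>0 .$$

This gives a monotonicity property.

**(M)** If $\theta$ assigns $x$ to $k$, and $\theta'-\theta$ attains its maximum at coordinate $k$, then $\theta'$ assigns $x$ to $k$.

A *system* consists of the condition $\theta\ge0$ and one requirement for each class $k$. The requirement is that at least a given number of points from a given finite list be assigned to $k$. By (M), the coordinatewise minimum of two solutions is a solution.

Once we choose which listed points are to be assigned correctly, the system becomes a finite set of difference constraints. If solvable, these have a least solution, given by longest paths. There are finitely many choices. Taking the minimum over them shows that every solvable system has a least solution. This defines $\mathrm{Least}(a)$.

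**Proof of Lemma 2.** Suppose that $a$ is feasible, and let $\hat\theta=\mathrm{Least}(a)$. We first show that $\hat\theta$ can be recovered from the examples outside $T$ and at most one example from each class in $T$.

Let $P=\{k:\hat\theta_k>0\}$. For nonempty $Q\subseteq P$, the vector $\hat\theta-\iota\mathbf 1_Q$ is nonnegative, so by minimality it violates some requirement. By (M), that requirement belongs to a class in $Q$. Removing such classes one at a time, we can order $P$ as $k_1,k_2,\dots$ so that

$$\theta^{(i)}=\hat\theta-\iota\mathbf 1_{\{k_i,k_{i+1},\dots\}}$$

violates the requirement of $k_i$.

Form a *reduced system* as follows.

- For $k_i\in T$, pick an example of class $k_i$ that is correct under $\hat\theta$ and wrong under $\theta^{(i)}$. Require only that this example be correct.
- For $k\in T\setminus P$, require nothing.
- Outside $T$, keep the original requirements.

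Then $\hat\theta$ solves the reduced system, and each $\theta^{(i)}$ violates the reduced requirement of $k_i$.

Let $\theta'\le\hat\theta$ be the least solution of the reduced system. Suppose that $g=\max_k(\hat\theta_k-\theta'_k)>0$. All maximizers lie in $P$. Let $k_i$ be the first of them. Every coordinate of $\theta^{(i)}-\theta'$ is at most $g-\iota$, with equality at $k_i$. By (M), $\theta^{(i)}$ meets the reduced requirement of $k_i$, a contradiction. Hence $\theta'=\hat\theta$.

There are $\prod_{k\in T}(n_k+1)$ ways to retain at most one example from each class of $T$. Fix one, and condition on the retained examples and on all examples outside $T$. This fixes $\theta'$, if it exists. The remaining examples are still independent.

Suppose that $\theta'$ has true recall below $a_k-2\epsilon$ on a class $k\in T$. For its empirical recall to reach $a_k-\epsilon$, the number of correct remaining examples must exceed its mean by at least $\epsilon n_k-1\ge\epsilon n_k/2$. By Hoeffding's inequality, this has probability at most $e^{-\epsilon^2n_k/2}$, independently over $k\in T$. A union bound gives

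$$\Pr[\text{all classes of }T\text{ fail}]\le\prod_{k\in T}(n_k+1)e^{-\epsilon^2n_k/2}\le e^{-\epsilon^2n(T)/4}.$$

The last step uses the assumed lower bound on $n_k$. ∎

### A.2 Proof of Theorem 4(a)

**Lemma 10.** *If $z\ge\epsilon\mathbf 1$ and $T$ does not matter at $z$, then $f_z(a-a_T)\ge f_z(a)-5\epsilon$ for all $a\in[0,1]^m$.*

*Proof.* Put $u=(1-\gamma)z+\gamma a$. Since $\|u-z\|_\infty\le\gamma$ and $T$ does not matter at $z$, we have $f(u-\epsilon u_T)\ge f(u)-5\gamma$. Also $u\ge\epsilon a$, so

$$u-\gamma a_T\ \ge\ u-\epsilon^2u_T=(1-\epsilon)u+\epsilon(u-\epsilon u_T).$$

Monotonicity and concavity give $f(u-\gamma a_T)\ge f(u)-5\gamma\epsilon$. Divide by $\gamma$. ∎

We have $1/\epsilon\le R=O(\epsilon^{-3}\ln(1/\epsilon))$. Put $\Lambda=\ln(8mR/\delta)$. For $C$ large enough, the batch sizes $n'_k=\lfloor n_k/(2R)\rfloor$ satisfy

$$n'(T)\ge100\epsilon^{-2}\big(d_\epsilon(T)+|T|\Lambda\big)\quad\text{for all }T.$$

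In particular, Lemma 2 applies to each batch.

Fix a re-weighing with recall vector $r^*$. Consider round $\ell$, and condition on the earlier rounds. This fixes the floor set and the point $z=z^\ell$, which satisfies $z\ge(1-\gamma)^\ell\mathbf 1\ge\epsilon\mathbf 1$. Consider three events.

1. On the first batch, the fixed re-weighing has empirical recalls at least $r^*-\epsilon\mathbf 1$.
2. $\|\tilde r^\ell-\operatorname{rec}(h^\ell)\|_\infty\le\epsilon$.
3. For every feasible member of the floor set, its set of failing classes does not matter at $z$.

By Hoeffding's inequality, the first two hold except with probability $3me^{-\Lambda}$. If $T$ matters at $z$, then $T\ne\emptyset$ and $H_\epsilon(z)\le d_\epsilon(T)$. By Lemma 2, the third event holds except with probability

$$\sum_{T\text{ matters at }z}e^{H_\epsilon(z)-\epsilon^2n'(T)/4}\le\sum_{T\ne\emptyset}e^{-|T|\Lambda}\le2me^{-\Lambda}.$$

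Hence all three hold in every round with probability at least $1-\delta$. Assume that they do.

By the first event, a floor of $r^*$ is feasible. So the chosen $a$ has $f_z(a)\ge f_z(r^*)-5\epsilon$. Let $T$ be its set of failing classes. The second event gives $\tilde r^\ell\ge a-a_T-3\epsilon\mathbf 1$. The third event, Lemma 10 and (1) now give

$$f_z(\tilde r^\ell)\ge f_z(r^*)-13\epsilon .$$

Multiplying by $\gamma$ and using concavity,

$$f(z^{\ell+1})\ge(1-\gamma)f(z^\ell)+\gamma\big(f(r^*)-13\epsilon\big).$$

Since $f(z^0)\ge f(r^*)$, induction yields $f(z^R)\ge f(r^*)-13\epsilon$. For the output mixture $h$,

$$z^R=(1-\gamma)^R\mathbf 1+\sum_{\ell}\gamma(1-\gamma)^{R-1-\ell}\,\tilde r^\ell\ \le\ \operatorname{rec}(h)+2\epsilon\mathbf 1.$$

Thus $f(\operatorname{rec}(h))\ge f(r^*)-15\epsilon$ with probability at least $1-\delta$. Letting $f(r^*)$ increase to $\mathrm{OPT}$ completes the proof. ∎

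### A.3 Proof of Theorem 4(b)

Let $T$ matter at $z$. We must show that

$$H_\epsilon(z)\le C\,n(T)\,\epsilon^{-1}\ln^2(m/\epsilon).$$

For $T=[m]$, this follows from the grid bound and $n(T)\ge m$. Assume therefore that $U=[m]\setminus T$ is nonempty. Let $G=\lceil1/\epsilon\rceil$, and call the members of $\{0,1/G,\dots,1\}^m$ *grid vectors*.

**Step 1: weights on $T$.** For $\zeta\in[0,1]^T$, let $z[\zeta]$ be $z$ with each coordinate $i\in T$ multiplied by $1-\zeta_i$. The set $\{\zeta:f(z[\zeta])>f(z)-3\gamma\}$ is convex and contains zero. Because $T$ matters, it is disjoint from the orthant $\{\zeta\in\mathbb R^T:\zeta\ge\epsilon\mathbf 1\}$.

A hyperplane separating these sets has a nonnegative normal. So there is $\omega\in\Delta(T)$ with

$$f(z[\zeta])>f(z)-3\gamma\quad\Longrightarrow\quad\langle\omega,\zeta\rangle\le\epsilon. \tag{2}$$

**Step 2: the instances.** The domain $\mathcal X$ has two kinds of points.

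- For $k\in[m]$, the point $o_k$ has $b(o_k)_k=1$.
- For $i\in T$, $k\in U$ and $g\in[G]$, the point $x_{ikg}$ has $b(x_{ikg})_i=g/(g+1)$ and $b(x_{ikg})_k=1/(g+1)$.

For each class $k$, fix another class $k'$. A post-processor never predicts $k$ at $o_{k'}$.

Given a grid vector $r$ and $\mu\in\Delta(U)$, put $u=(1-\gamma)z+\gamma r$. Define the instance $(r,\mu)$ as follows.

- For $k\in U$, $D_k$ gives mass $(1-\gamma)z_k$ to $o_k$, mass $\gamma\omega_i/G$ to each $x_{ikg}$, and the rest to $o_{k'}$.
- For $i\in T$, $D_i$ gives mass $1-u_i$ to $o_{i'}$, mass $u_i\mu_k/G$ to each $x_{ikg}$ with $g>Gr_k$, and the rest to $o_i$.

The distributions of the classes in $U$ do not depend on $(r,\mu)$.

Take $w_i=1$ on $T$ and $w_k=Gr_k+1/2$ on $U$. These weights assign $x_{ikg}$ to $k$ exactly when $g\le Gr_k$. Their recall vector is $u$, so $\mathrm{OPT}\ge f(u)$.

**Step 3: a good classifier gives an approximate floor.** Let $h$ be an output of the post-processor, and let $y_{ikg}=\Pr[h(x_{ikg})=k]$. For $k\in U$ and $i\in T$, define

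$$v_k=\frac1G\sum_{i\in T}\sum_{g\in[G]}\omega_iy_{ikg},\qquad v_i=r_i,\qquad \zeta_i=\frac1G\sum_{k\in U}\mu_k\sum_{g>Gr_k}y_{ikg}.$$

The vector $v\in[0,1]^m$ is determined by $h$ and $r_T$. The definitions give

$$\operatorname{rec}(h)_k=(1-\gamma)z_k+\gamma v_k,\qquad \operatorname{rec}(h)_i=u_i(1-\zeta_i),\qquad \sum_{k\in U}\mu_k(v_k-r_k)_+\le\langle\omega,\zeta\rangle .$$

Say that $h$ *succeeds* if $f(\operatorname{rec}(h))\ge f(u)-\gamma\epsilon$. We have $\operatorname{rec}(h)\le z[\zeta]+\gamma\mathbf 1$ and $u\ge z-\gamma\mathbf 1$. So success implies $f(z[\zeta])\ge f(z)-2\gamma-\gamma\epsilon$, and (2) applies. We also have $\operatorname{rec}(h)\le(1-\gamma)z+\gamma v$. Success therefore implies

$$\sum_{k\in U}\mu_k(v_k-r_k)_+\le\epsilon\qquad\text{and}\qquad f_z(v)\ge f_z(r)-\epsilon. \tag{3}$$

**Step 4: few seeds suffice.** A *seed* consists of the post-processor's internal randomness and the examples of the classes in $U$. Its law is the same in all instances.

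Call a seed *good* for an instance if some choice of the $n(T)$ remaining examples makes the output succeed. Since $\gamma\epsilon=\epsilon^4$, a random seed is good with probability at least $1/2$.

Put $K=\lfloor m\log_2(G+1)\rfloor+1$. By a union bound, for any collection of at most $(G+1)^m$ instances, some list of $K$ seeds contains a good seed for each.

**Step 5: boosting.** Run $J=\lceil\epsilon^{-1}\ln m\rceil$ rounds, for all grid vectors $r$ in parallel. In round $j$, the vector $r$ uses the instance $(r,\mu^j)$, where

$$\mu^j_k\ \propto\ \exp\Big(\sum_{l<j}(v^l_k-r_k)_+\Big)$$

and the $v^l$ are the vectors obtained for $r$ in earlier rounds. Fix one list of $K$ seeds that serves all instances of this round. For each $r$, choose a seed from the list and examples for $T$ that lead to success. This gives $v^j$ satisfying (3).

Since $e^x\le1+2x$ on $[0,1]$, the normalizing sum of $\mu^j$ grows by a factor of at most $1+2\epsilon$ per round. It starts at $|U|\le m$. So for each $k\in U$,

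$$\frac1J\sum_j(v_k^j-r_k)_+\le2\epsilon+\frac{\ln m}J\le3\epsilon .$$

Let $\bar v$ be the mean of the $v^j$, and put $a=(\bar v-3\epsilon\mathbf 1)_+$. Then $a\le r$. Concavity, (3) and (1) give $f_z(a)\ge f_z(r)-4\epsilon$. Rounding an arbitrary vector down to the grid costs at most a further $\epsilon$. The vectors $a$ therefore form a $5\epsilon$-floor set for $f_z$.

Each $a$ is determined by $r_T$ and, for each round, a seed index and $n(T)$ points of $\mathcal X$. Since $|\mathcal X|\le m+m^2G$ and $1\le|T|\le n(T)$,

$$H_\epsilon(z)\le|T|\ln(G+1)+J\big(\ln K+n(T)\ln|\mathcal X|\big)\le C\,n(T)\,\epsilon^{-1}\ln^2(m/\epsilon).\qquad∎$$

### A.4 Proof of Theorem 7

We use a standard majorization inequality.

**Lemma 11.** *Let $f$ be regular and symmetric, and let $\eta\ge0$. If $\operatorname{tail}_j(y)\ge\operatorname{tail}_j(x)-\eta$ for all $j$, then $f(y)\ge f(x)-\eta$.*

*Proof.* Let $p\ge0$, and let arrows denote sorting. Rearrangement and summation by parts give

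$$\langle p,y+\eta\mathbf 1\rangle\ge\langle p^\downarrow,y^\uparrow+\eta\mathbf 1\rangle\ge\langle p^\downarrow,x^\uparrow\rangle .$$

The right side is the minimum of $\langle p,\cdot\rangle$ over permutations of $x$. By separation, $y+\eta\mathbf 1\ge x'$ for some convex combination $x'$ of these permutations. Symmetry and concavity give $f(x')\ge f(x)$. Now apply (1). ∎

Write $\kappa=\kappa_\alpha(f)$.

**Part (a).** Use feasibility, $\mathrm{Least}$ and Lemma 2 with $\alpha$ in place of $\epsilon$. Let $G=\lceil1/\alpha\rceil$. For $t\in[m]$, let $\mathcal A_t$ consist of the vectors in $\{0,1/G,\dots,1\}^m$ that have fewer than $\kappa t$ entries below their maximum. Then $|\mathcal A_t|\le(mG+1)^{2\kappa t}$.

Give each pair $(t,a)$ with $a\in\mathcal A_t$ the score $\min_{|T|<\alpha t}f(a-a_T)$. Return $\mathrm{Least}(a)$ for a feasible pair of highest score.

By Lemma 2, the probability that some pair $(t,a)$ has at least $\alpha t$ failing classes is at most

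$$\sum_{t\ge1}(mG+1)^{2\kappa t}\,m^t\,e^{-n\alpha^3t/4}\le\delta/2 .$$

Outside this event, (1) shows that the metric value of the output is at least its score minus $2\alpha$.

Now fix a re-weighing, and number the classes so that its recall vector $r$ is sorted. Choose $t\le s\le\kappa t$ with $f(r^{[t,s]})\ge f(r)-\alpha$. Round $r\wedge r_s$ down to the grid to obtain $a\in\mathcal A_t$. By Hoeffding's inequality, $a$ is feasible with probability at least $1-\delta/2$.

If $|T|<\alpha t$, then $\operatorname{tail}_j(a-a_T)\ge\operatorname{tail}_j(r^{[t,s]})-2\alpha$ for all $j$. Indeed, for $j<t$ the right side is negative. For $j\ge t$, rounding costs at most $\alpha$, and removing $T$ costs at most $|T|/j<\alpha$.

By Lemma 11, the score of $(t,a)$ is at least $f(r)-3\alpha$. So the output has value at least $f(r)-5\alpha$ with probability at least $1-\delta$. Let $f(r)$ increase to $\mathrm{OPT}$. ∎

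**Part (b).** Put $\beta=\alpha/4$, $\epsilon=\beta^{3/2}/50$ and $\gamma=\epsilon^3$. Then $\epsilon^4$ is a constant multiple of $\alpha^6$. We may assume $\epsilon\kappa\ge1$, since otherwise the claim follows from $n\ge1$. We will find a small set with a large demand.

*Two groups of classes.* Let the sorted vector $r$ attain the width. Then $f(r^{[t,s]})<f(r)-4\beta$ whenever $s/t<\kappa$. This applies to $r^{[1,1]}=r\wedge r_1$. By continuity, some $u=r\wedge\lambda$ has $f(u)=f(r)-\beta$. The Lipschitz property gives $\lambda\le1-\beta$.

Let $V=\{k:r_k>\lambda\}=\{s,\dots,m\}$. The tail means of $r$ and $u$ differ by at most $|V|/m$, so Lemma 11 gives $|V|\ge\beta m$.

Let $t=\lfloor s/\kappa\rfloor+1\le s$ and $T=\{1,\dots,t-1\}$. We have $u-u_T\le r^{[t,s]}$ and $u+\beta\mathbf 1_V\ge(1-\beta)u+\beta r$. Hence

$$f(u-u_T)<f(u)-3\beta,\qquad f(u+\beta\mathbf 1_V)\ge f(u)+\beta^2. \tag{4}$$

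In particular, $1\le|T|\le s/\kappa$.

*A point that is sensitive to both groups.* For $(\sigma,\xi)\in[0,1]\times[0,\beta]$, let $y=u-(1-\sigma)u_T+\xi\mathbf 1_V$. Choose $(\sigma,\xi)$ to maximize

$$f(y)-\beta^2\sigma/4-\beta\xi/4 .$$

Comparing with $(1,\beta)$ gives $f(y)\ge f(u)+\beta^2/2$. On the other hand, $f(y)\le f(u)+\xi$ and $f(y)\le f(u-u_T)+\max(\sigma,\xi)$. With (4), these force $\xi\ge\beta^2/2\ge\gamma$ and $\sigma>3\beta$. Optimality of $(\sigma,\xi)$ then gives

$$f(y-\epsilon y_T)\le f(y)-\tfrac34\beta^3\epsilon\le f(y)-5\gamma,\qquad f\big(y-\tfrac\gamma2\mathbf 1_V\big)\le f(y)-\tfrac{\beta\gamma}8. \tag{5}$$

Outside $V$, set $z_k=r^0_k=y_k$. On $V$, set $r^0_k=1$ and $z_k=(y_k-\gamma)/(1-\gamma)$. Then $z\in[0,1]^m$ and $y=(1-\gamma)z+\gamma r^0$, so $\|y-z\|_\infty\le\gamma$. By (5), $T$ matters at $z$.

*Counting floors.* Let $q=\lfloor\epsilon s\rfloor$. Since $\epsilon s\ge\epsilon\kappa\ge1$ and $|V|\ge\beta m$, we have $\epsilon s/2\le q\le|V|$.

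Take $S\subseteq V$ of size $q$. In $y-\gamma\mathbf 1_S$, the entries in $V$ are at least $\lambda$, and the other entries are at most $\lambda$. So its tail means agree with those of $y$ for $j<s$, and differ by at most $\gamma q/s$ otherwise. Lemma 11 gives $f_z(r^0-\mathbf 1_S)\ge f_z(r^0)-\epsilon$.

Consequently, in any $5\epsilon$-floor set for $f_z$, a floor $a$ of $r^0-\mathbf 1_S$ vanishes on $S$ and has $f_z(a)\ge f_z(r^0)-6\epsilon$.

Suppose that $a$ vanished on at least half of $V$. The metric $f_z$ is invariant under permutations of $V$, because $z$ is constant there. Averaging $a$ over these permutations and using (5) would give

$$f_z(a)\le f_z\big(r^0-\tfrac12\mathbf 1_V\big)\le f_z(r^0)-\beta/8<f_z(r^0)-6\epsilon,$$

a contradiction. Each floor therefore serves at most a $2^{-q}$ fraction of the sets $S$. It follows that

$$d_\epsilon(T)\ge q\ln2\ge\epsilon\kappa|T|/3 .$$

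Theorem 4(b) now gives $n\ge c\epsilon^2\kappa/\ln^2(m/\epsilon)$, which is the claim. ∎

### A.5 Proofs for the Examples

**Proof of Proposition 8.**

(1) Take $s=j$ and $t=\lceil\alpha j\rceil$. The loss is at most $(t-1)/j<\alpha$.

(2) A $\chi^2$ ball has the form $\{p\in\Delta([m]):\|p\|_2^2\le1/j\}$ for a real $j\in[1,m]$. Take $t=\lceil\alpha^2j/4\rceil$ and $s=\min(m,\lceil4j/\alpha^2\rceil)$, so that $s/t\le20/\alpha^4$. By Cauchy–Schwarz, zeroing $t-1$ entries costs at most $\alpha/2$.

Capping at $r_s$ costs nothing if $s=m$. Otherwise, let $p$ be a minimizing prior for $r\wedge r_s$, and put $\eta=\sqrt{j/s}\le\alpha/2$. Form $p'$ by keeping $(1-\eta)p_{[s]}$ and spreading the remaining mass uniformly over $[s]$. Then

$$\|p'\|_2\le(1-\eta)j^{-1/2}+s^{-1/2}=j^{-1/2},\qquad\langle p',r\rangle\le\langle p,r\wedge r_s\rangle+\eta .$$

So capping costs at most $\alpha/2$.

(3) Let $r$ have $\lceil m/2\rceil$ entries equal to $1/2$ and the rest equal to $1$. Any $t\ge2$ costs at least $1/4$. Any $s\le\lceil m/2\rceil$ costs at least $1/12$.

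(4) Let $r$ equal $1/2$ on the first $q=\lfloor e^{-4}m\rfloor$ classes and $1/2+4\alpha$ on the rest. A prior with mass $\pi$ on the first $q$ classes has divergence at least $4\pi-\ln2$. So $\pi\le1/2$ throughout the ball, and $f(r)\ge1/2+2\alpha$.

If $s\le q$, then $f(r^{[t,s]})\le1/2$. If $t\ge2$, mix the uniform prior with a point mass of weight $8\alpha$ on class 1. By convexity, the divergence of this prior is at most $8\alpha\ln m=1$. It shows that $f(r^{[t,s]})\le(1-8\alpha)(1/2+4\alpha)\le1/2$. Hence a loss of at most $\alpha$ requires $t=1$ and $s>q$. ∎

**Proof of Proposition 9.** At $z=\frac12\mathbf 1$, every nonempty set matters, because $\epsilon/4\ge3\gamma$. Moreover, $f_z$ equals $f_{\mathcal G}$ plus a constant.

Choose one endpoint of each edge of a largest induced matching. Let $r$ be zero on these vertices and one elsewhere. Each of the $2^\nu$ resulting vectors has $f_{\mathcal G}(r)=1/2$. A vector below two of them vanishes on an edge, so it has value zero. They therefore need distinct floors, which proves the lower bound.

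For the upper bound, let $A,B$ be the sides of $\mathcal G$, and let $L=\lceil\epsilon^{-4}\rceil$. Round $r$ down to multiples of $1/L$, and put $v=2f_{\mathcal G}(r)$ for the rounded vector. Define, in this order,

$$a_j=\max_{i\sim j}(v-r_i)_+\quad(j\in B),\qquad a_i=\max_{j\sim i}(v-a_j)_+\quad(i\in A).$$

Then $a\le r$ and $f_{\mathcal G}(a)\ge v/2$. The vector $a$ is determined by $v$ and the sets $\{j\in B:a_j\ge l/L\}$ for $l\in[L]$.

Each of these sets is the neighborhood of a subset of $A$, and we count them by a standard argument. In a minimal subset with a given neighborhood, every vertex has a private neighbor. These pairs form an induced matching, so the subset has size at most $\nu$. Hence $f_{\mathcal G}$ has an $\epsilon^4$-floor set of size at most $(2L+1)(m+1)^{\nu L}$.

Finally, fix any $z$, and map each member $a$ of this set to $(a-(1-\gamma)z)/\gamma$, clipped to $[0,1]^m$. A floor of $(1-\gamma)z+\gamma r$ is mapped to a vector below $r$ whose $f_z$ value is at least $f_z(r)-\epsilon$. Thus $H_\epsilon(z)\le C\nu\epsilon^{-4}\ln m$. ∎
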